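\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bz}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Connectivity and Rapid Mixing of Basic Moves for\\
Arbitrary Subtable Effect Models of\\ Two-way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sums over $N$ arbitrary subtables of a two-way table are fixed along
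with its margins, a Markov basis may need moves of arbitrarily high degree.
We prove that any two tables in a fiber are nevertheless joined by basic
$2\times2$ moves, with no subtable sum deviating by more than $3N+4$ on the way.
The bound does not depend on the table, the margins or the subtables, and a
deviation of $N$ can be unavoidable. For fixed $N$ we show that the basic move
chain with any convex Lipschitz penalty on the subtable sums mixes in polynomial
time. We also show that, without any deviation, moves of bounded degree connect
and rapidly mix every fiber at linear distance from the boundary.
The main tool is a path version of necklace splitting.
\end{abstract}

\section{Introduction}

A conditional test of a log-linear model compares the observed table with other
tables having the same sufficient statistic. Diaconis and Sturmfels \cite{DS}
generate these tables by a Markov chain whose steps come from a Markov basis.
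To rely on their method one needs a set of moves that makes the chain
irreducible, and one needs to know that the chain converges in reasonable time.

For the independence model of two-way tables the basic $2\times2$ moves are
enough. Adding the effect of one subtable usually destroys this property
(Hara, Takemura and Yoshida \cite{HTY}). Ogawa and Takemura \cite{OT} found
Markov bases for two families of models with several subtable effects, and asked
for which subtables the basic moves suffice. Such results depend on the shapes
of the subtables. They have to, because a subtable with sum zero can impose any
pattern of structural zeros, so that no bound on the degree holds for all shapes.

We show that the dependence on shape disappears once the chain may miss the
subtable sums by a bounded amount. Let $N$ be the number of subtables and $n$ the
sample size. Our results hold for tables of any size and any sparsity.
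\begin{enumerate}
\item Basic moves connect every fiber if each subtable sum may deviate by $3N+4$
(Theorem \ref{th:connect}). This is optimal up to a constant factor
(Proposition \ref{prop:lower}).
\item For fixed $N$, the basic move chain with a convex Lipschitz penalty on the
subtable sums mixes in time polynomial in $n$, for all subtables and all margins
(Theorem \ref{th:mix}). This gives a sampler for the conditional test that needs
no Markov basis (Corollary \ref{cor:test}).
\item On fibers at distance $\varepsilon n$ from the boundary no deviation is
needed. Moves of degree bounded in terms of $N$ and $\varepsilon$ connect the
fiber and mix in polynomial time (Theorem \ref{th:exact}). The same argument
proves polynomial mixing on every fiber for the change point models of \cite{OT}
(Corollary \ref{cor:change}).
\end{enumerate}

Section \ref{sec:prelim} fixes notation and reviews earlier work.
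Section \ref{sec:connect} proves the connectivity theorem.
Sections \ref{sec:mix} and \ref{sec:exact} treat the penalized chain and chains
on exact fibers. Section \ref{sec:examples} gives examples showing that the
results are sharp, and Section \ref{sec:remarks} lists some open questions.

\section{Subtable sum problem with tolerance}\label{sec:prelim}

This section sets up the problem and describes the earlier results and methods
on which we build.

\subsection{Preliminaries}

Let $S_1,\dots,S_N$ be sets of cells of an $R\times C$ table. They may overlap.
The subtable effect model is
\begin{equation}\label{eq:model}
 \log p_{ij}=\mu+\alpha_i+\beta_j+\gamma\cdot w(i,j),\qquad
 w(i,j)=\bigl(I_{S_1}(i,j),\dots,I_{S_N}(i,j)\bigr),
\end{equation}
where $I_S$ is the indicator of $S$ and $\gamma\in\R^N$. The vector of subtable
sums of a table $\Bx$ is $s(\Bx)=\sum_{i,j}x_{ij}w(i,j)$. Norms and distances in
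$\R^N$ refer to the maximum norm $\|\cdot\|$, and $[u,v]$ is the segment joining
$u$ and $v$.

Fix row sums and column sums with total $n\ge1$, and let $\cT$ be the set of
nonnegative integer tables with these margins. The \emph{fibers} are the nonempty
sets $\cF_t=\{\Bx\in\cT\mid s(\Bx)=t\}$. Let $h(\Bx)\propto1/\prod x_{ij}!$ be
the hypergeometric distribution on $\cT$. Under \eqref{eq:model}, the law of the
table given the sufficient statistic is $h$ conditioned on $\cF_t$.

An integer array $\Bz$ with zero margins has \emph{degree} $\sum|z_{ij}|/2$.
It is a \emph{move for the model} if $s(\Bz)=0$. A \emph{Markov basis} is a finite
set of moves for the model, closed under change of sign, that connects every
fiber for all margins. A \emph{basic move} has entries $+1$ at $(i,j),(i',j')$
and $-1$ at $(i,j'),(i',j)$, where $i\ne i'$ and $j\ne j'$. We do not require a
basic move to preserve $s$.

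\begin{definition}
A sequence of tables in $\cT$ joining two elements of $\cF_t$ has tolerance
$\tau$ if $\|s(\Bx)-t\|\le\tau$ for every table $\Bx$ in it.
\end{definition}

It is convenient to label the observations. Take $n$ row tokens, of which
$x_{i+}$ belong to row $i$, and $n$ column tokens, of which $x_{+j}$ belong to
column $j$. Index both by $[n]=\{1,\dots,n\}$. A \emph{matching} is a bijection
$\sigma$ from row tokens to column tokens, and $\Omega$ is the set of matchings.
Counting the pairs $(a,\sigma(a))$ in each cell gives a table $\Bx(\sigma)\in\cT$.
Each $\Bx\in\cT$ comes from $\prod x_{i+}!\prod x_{+j}!/\prod x_{ij}!$ matchings,
so the uniform distribution on $\Omega$ projects to $h$. Exchanging two values of
$\sigma$ either leaves the table unchanged or adds a basic move to it.

For tokens $a,b$ let $w_{ab}$ be the value of $w$ at the cell they determine.
For any map $\sigma:[n]\to[n]$ put $s(\sigma)=\sum_a w_{a\sigma(a)}$, and let
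$\Omega_t=\{\sigma\in\Omega\mid s(\sigma)=t\}$. If $d_H(\sigma,\rho)$ denotes the
number of row tokens on which two maps differ, then
\begin{equation}\label{eq:lip}
 \|s(\sigma)-s(\rho)\|\le d_H(\sigma,\rho).
\end{equation}

The \emph{relaxation time} of a chain $P$ reversible with respect to $\pi$ is the
least $t_{\rm rel}$ such that
\[
 \Var_\pi(f)\le t_{\rm rel}\sum_{\{x,y\}}\pi(x)P(x,y)\,(f(x)-f(y))^2
 \quad\text{for all } f .
\]
Our chains stay put with probability at least $1/2$. Such a chain is within
total variation distance $\delta$ of $\pi$ after
$\lceil t_{\rm rel}\log(1/(\delta\min\pi))\rceil$ steps, from any initial state
\cite[Chapters 12 and 13]{LP}.

\subsection{Earlier results and methods}

For $N=1$, the basic moves preserving $s$ form a Markov basis exactly when the
subtable is triangular or $2\times2$ block diagonal \cite{HTY}; see \cite{OH} for
the algebraic counterpart. Markov bases are also known for the diagonal
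\cite{HTY2}, for nested rectangles and diagonal blocks \cite{OT}, and for change
point models on ladder-shaped tables \cite{AH}. Letting a chain leave the fiber
is an old device. Bunea and Besag \cite{BB}, for example, allow entries equal to
$-1$. Our tables stay nonnegative and keep their margins.

The closest earlier work is that of Bhatnagar, Randall, Vazirani and Vigoda
\cite{BRVV}. They proved rapid mixing of a chain on matchings that favors a given
number of red edges, using the mountain climbing theorem to keep this one
statistic under control along canonical paths. Amanatidis and Kleer \cite{AK}
applied the idea to joint degree matrices with two classes. For $N=1$, Theorems
\ref{th:connect} and \ref{th:mix} are analogues of these results. Mountain
climbing concerns one real-valued height, and the main task of this paper is to
replace it by a statement in $\R^N$.

Several statistics of a \emph{single} matching can be balanced by necklace
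splitting, as in the recent work of Hogan, Scott and Tsarev \cite{HST}. The
underlying theorem of Stromquist and Woodall \cite{SW} is proved by halving a set
and taking complements. We borrow these two operations and apply them to a whole
path of sets at once. To pass from paths to mixing times we use the complementary
encoding of Jerrum and Sinclair \cite{JS}, and in Section \ref{sec:exact} we
project paths onto the fiber in the manner of \cite{AK}.

\section{Connectivity by basic moves}\label{sec:connect}

In this section we prove our first main result.

\begin{theorem}\label{th:connect}
Let $S_1,\dots,S_N$ be arbitrary subtables. Any $\Bx,\By\in\cT$ are joined in
$\cT$ by a sequence of basic moves along which $s$ stays within distance
$3N+9/2$ of the segment $[s(\Bx),s(\By)]$. In particular, basic moves connect
every fiber with tolerance $3N+4$.
\end{theorem}

We first prove a statement about sequences of vectors and then apply it to the
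cycles formed by two matchings.

\subsection{A path version of necklace splitting}

A set $A\subseteq[n]$ \emph{changes at} $a<n$ if it contains exactly one of $a$
and $a+1$. Let $\ch(A)$ be the number of changes. A \emph{walk} is a sequence
$\emptyset=A_0,A_1,\dots,A_L=[n]$ in which consecutive sets differ in at most one
element. Elements may be removed as well as added.

\begin{theorem}\label{th:walk}
Let $v_1,\dots,v_n\in\R^N$ have norm at most one. Put $v(A)=\sum_{a\in A}v_a$,
$V=v([n])$ and
\[
 K(A)=\ch(A)+\dist\bigl(v(A),[0,V]\bigr).
\]
Then there is a walk all of whose sets satisfy $K(A)\le3N+9/2$.
\end{theorem}

We need a one-parameter form of the Borsuk--Ulam theorem. Results of this kind
are known in greater generality \cite{SSST}. We include the standard homotopy
argument (cf.\ \cite[Section 2.2]{Mat}) for the form that we use.
Let $\Sph^r\subset\R^{r+1}$ be the Euclidean unit sphere, and fix any norm on $\R^r$.

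\begin{lemma}\label{lem:BU}
Let $L>0$ and let $F:[0,L]\times\Sph^r\to\R^r$ be continuous with
$F(\theta,-z)=-F(\theta,z)$. For every $\eta>0$ there is a continuous path from
$\{0\}\times\Sph^r$ to $\{L\}\times\Sph^r$ on which $\|F\|<\eta$.
\end{lemma}

\begin{proof}
Choose a polynomial map $G$ with $\|G-F\|<\eta/2$ on $[0,L]\times\Sph^r$.
Replacing $G$ by its odd part in $z$, we may assume that it is odd in $z$.
Let $\psi$ be smooth with $\psi(-1)=0$ and $\psi=1$ on $[0,L]$. For an
$r\times(r+1)$ matrix $Q$ define
\[
 H_Q(\theta,z)=\psi(\theta)G(\theta,z)+Qz\qquad\text{on } W=[-1,L]\times\Sph^r .
\]
The linear map $Q\mapsto Qz$ is onto for every $z\in\Sph^r$. By the
transversality theorem \cite[Chapter 2, \S3]{GP}, zero is a regular value of
$H_Q$ and of $H_Q|_{\partial W}$ for almost every $Q$. Take such a $Q$ of rank
$r$ with $\|Qz\|<\eta/2$ on $\Sph^r$.

The set $Z=H_Q^{-1}(0)$ is a compact one-dimensional manifold with boundary
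$Z\cap\partial W$. The involution $z\mapsto-z$ acts freely on it, so the quotient
is again a compact one-dimensional manifold. Since $\ker Q$ is a line, the
quotient has exactly one boundary point with $\theta=-1$. The arc starting at
that point must therefore end at $\theta=L$. Lift the arc to $Z$ and keep the
part after its last visit to $\theta=0$. On this part $G=-Qz$, so $\|F\|<\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:walk}]
Choose a walk $A_0,\dots,A_L$ that minimizes $K^*=\max_m K(A_m)$. We split it
into two sequences, each of cost about $K^*/2$, and assemble them into a new walk.

\medskip\noindent\emph{Step 1: splitting.}
Put $r=N+1$ and $M=2n-1$, and give $\R^r=\R^N\times\R$ the norm
$\|(v,b)\|=\|v\|+|b|$. For $m=0,\dots,L$ define vectors $u_m(1),\dots,u_m(M)$ by
\[
 u_m(2a-1)=\begin{cases}(v_a,0)&\text{if }a\in A_m,\\0&\text{otherwise,}\end{cases}
 \qquad
 u_m(2a)=\begin{cases}(0,1)&\text{if $A_m$ changes at $a$},\\0&\text{otherwise.}\end{cases}
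\]
They have norm at most one and their sum is $(v(A_m),\ch(A_m))$. Define
$u_\theta$ for real $\theta\in[0,L]$ by linear interpolation. One step of the
walk alters at most three of the vectors, each by at most one. Hence
\begin{equation}\label{eq:step}
 \sum_{p=1}^M\|u_\theta(p)-u_m(p)\|\le\frac32\qquad\text{if }|\theta-m|\le\frac12 .
\end{equation}

For $z=(z_0,\dots,z_r)\in\Sph^r$ cut $[0,M]$ into consecutive intervals of
lengths $Mz_0^2,\dots,Mz_r^2$, and give the $k$-th interval the sign of $z_k$.
Let $q_z(p)$ be the length of the part of $[p-1,p]$ covered by positive
intervals. It is continuous in $z$, and $q_{-z}=1-q_z$. Fix $\eta>0$ and apply
Lemma \ref{lem:BU} to
\[
 F(\theta,z)=\sum_{p=1}^M\Bigl(q_z(p)-\frac12\Bigr)u_\theta(p).
\]
We obtain a path $(\theta(\omega),z(\omega))$, $0\le\omega\le1$, with
$\theta(0)=0$, $\theta(1)=L$ and $\|F\|<\eta$ throughout.

\medskip\noindent\emph{Step 2: rounding.}
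Let $\cR(\omega)$ consist of all $(m,c)\in\{0,\dots,L\}\times\{0,1\}^M$ with
\[
 |m-\theta(\omega)|\le\tfrac12\qquad\text{and}\qquad
 |c(p)-q_{z(\omega)}(p)|\le\tfrac12\quad\text{for all }p .
\]
Call two integer vectors adjacent if they differ by one in one coordinate and
agree in the others. Each $\cR(\omega)$ is a product of sets of one or two
consecutive integers, so it is nonempty and connected. By continuity,
$\cR(\omega')\subseteq\cR(\omega)$ for $\omega'$ near $\omega$. The component of
$\bigcup_\omega\cR(\omega)$ containing $\cR(\omega)$ is thus locally constant in
$\omega$, and the union is connected. It therefore contains a sequence
$(m_j,c_j)$, $j=0,\dots,J$, with consecutive terms adjacent, $m_0=0$ and $m_J=L$.
Put
\[
 B_j=\{a\in A_{m_j}\mid c_j(2a-1)=1\},\qquad B_j'=A_{m_j}\setminus B_j .
\]

\medskip\noindent\emph{Step 3: the cost of each half.}
Fix $j$ and drop it from the notation, so that $(m,c)$ is a rounding of a point
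$(\theta,z)$ of the path. There are $r$ cuts, so at most $r$ of the numbers
$q_z(p)$ are not integers, and $\sum_p|c(p)-q_z(p)|\le r/2$. Moreover each
interval $(p-1,p)$ contains a point, other than a cut, whose sign is positive if
$c(p)=1$ and negative if $c(p)=0$. Hence $c(p)\ne c(p+1)$ for at most $r$ values
of $p$.

We have $\sum_p c(p)u_m(p)=(v(B),b)$, where $b$ counts the changes $a$ of $A_m$
with $c(2a)=1$. Comparing $\sum_p(c(p)-\frac12)u_m(p)$ with $F(\theta,z)$ and
using \eqref{eq:step}, we get
\begin{equation}\label{eq:half}
 \bigl\|v(B)-\tfrac12v(A_m)\bigr\|+\bigl|b-\tfrac12\ch(A_m)\bigr|
 \le\eta+\frac r2+\frac34 .
\end{equation}
There are at most $r$ values of $a$ for which $c$ is not constant on
$\{2a-1,2a,2a+1\}$. If $B$ changes at any other $a$, then $c=1$ on these three
points and $A_m$ changes at $a$. Thus $\ch(B)\le b+r$. Also
$\dist(\frac12v(A_m),[0,V])\le\frac12\dist(v(A_m),[0,V])$, because
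$[0,V/2]\subseteq[0,V]$. Together with \eqref{eq:half} these inequalities give
\begin{equation}\label{eq:rec}
 K(B)\le\frac{K^*}2+\frac{3r}2+\frac34+\eta .
\end{equation}
Replacing $(z,c)$ by $(-z,1-c)$ gives the same bound for $B'$.

\medskip\noindent\emph{Step 4: reassembling.}
We have $B_0=B_0'=\emptyset$ and $B_J=[n]\setminus B_J'$. Therefore
\[
 B_0,\ B_1,\ \dots,\ B_J,\ [n]\setminus B_{J-1}',\ \dots,\ [n]\setminus B_0'
\]
is a walk. The function $K$ is invariant under complementation, so every set in
this walk satisfies \eqref{eq:rec}. By minimality,
$K^*\le K^*/2+3r/2+3/4+\eta$. Letting $\eta\to0$ gives $K^*\le3r+3/2=3N+9/2$.
\end{proof}

\subsection{From sets to tables}

Let $\sigma,\rho\in\Omega$. List the row tokens as $a_1,\dots,a_n$ by going
through the cycles of $\sigma^{-1}\rho$, including fixed points. Each cycle starts
with the least token not yet listed. Thus $\rho(a_k)=\sigma(a_{k+1})$ unless $a_k$
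ends its cycle, in which case $\rho(a_k)$ is the value of $\sigma$ at the first
token of that cycle. For $A\subseteq[n]$ write $A^c=[n]\setminus A$ and define
\[
 \mu_A(a_k)=\begin{cases}\rho(a_k)&\text{if }k\in A,\\ \sigma(a_k)&\text{if }k\notin A.\end{cases}
\]
The map $\mu_A$ need not be a bijection, and we repair it as follows. Link the
positions $k$ and $k+1$ if $k\in A$ and $a_k,a_{k+1}$ lie in the same cycle.
The links divide $[n]$ into intervals, possibly single points. On each such
interval $\{k,\dots,l\}$ put
\[
 \sigma_A(a_j)=\sigma(a_{j+1})\quad(k\le j<l),\qquad\sigma_A(a_l)=\sigma(a_k).
\]
Then $\sigma_A\in\Omega$, $\sigma_\emptyset=\sigma$ and $\sigma_{[n]}=\rho$.

\begin{lemma}\label{lem:mosaic}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $A$ and $A'$ differ in one element, then $\sigma_A$ and $\sigma_{A'}$
are equal or differ by an exchange of two values.
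\item $d_H(\sigma_A,\mu_A)\le\ch(A)$.
\item The triple $(A,\mu_A,\mu_{A^c})$ determines the pair $(\sigma,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At most one link is added or removed. Linking $\{k,\dots,j\}$ with
$\{j+1,\dots,l\}$ exchanges the values at $a_j$ and $a_l$.

(ii) On an interval $\{k,\dots,l\}$ the two maps can differ only at $a_l$.
Suppose that they do. If $l\notin A$, then $k<l$, so $l-1\in A$ and $l\notin A$.
If $l\in A$, then $a_l$ ends its cycle and $a_k$ does not begin it, so
$k-1\notin A$ and $k\in A$. In each case we have found a change of $A$, and
different intervals give different changes.

(iii) We recover the list in order, starting from $a_1=1$. Once $a_k$ is known,
the triple gives $\sigma(a_k)$ and $\rho(a_k)$. If $\rho(a_k)$ is the value of
$\sigma$ at the first token of the current cycle, the cycle closes and $a_{k+1}$
is the least unlisted token. Otherwise $a_{k+1}$ is the unique $a\ne a_k$ with
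$\rho(a_k)\in\{\mu_A(a),\mu_{A^c}(a)\}=\{\sigma(a),\rho(a)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:connect}]
Choose matchings $\sigma,\rho$ with tables $\Bx,\By$. Apply Theorem \ref{th:walk}
to $v_k=w_{a_k\rho(a_k)}-w_{a_k\sigma(a_k)}$. Then $V=s(\rho)-s(\sigma)$ and
$s(\mu_A)=s(\sigma)+v(A)$. Let $A$ be a set in the resulting walk, and let
$\lambda V$, $0\le\lambda\le1$, be a point of $[0,V]$ nearest to $v(A)$.
By \eqref{eq:lip} and Lemma \ref{lem:mosaic}(ii), applied to $A$ and to $A^c$,
\begin{equation}\label{eq:key}
\begin{aligned}
 \ch(A)&\le3N+4,\\
 \|s(\sigma_A)-(1-\lambda)s(\sigma)-\lambda s(\rho)\|&\le3N+9/2,\\
 \|s(\sigma_{A^c})-\lambda s(\sigma)-(1-\lambda)s(\rho)\|&\le3N+9/2 .
\end{aligned}
\end{equation}
By Lemma \ref{lem:mosaic}(i), the tables $\Bx(\sigma_A)$ form the required
sequence after repetitions are deleted. The last assertion follows because
subtable sums are integers.
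\end{proof}

\section{Rapid mixing of the penalized basic move chain}\label{sec:mix}

In this section we make Theorem \ref{th:connect} quantitative.
Given $\varphi:\R^N\to\R$, the \emph{penalized chain} on $\cT$ moves from $\Bx$
as follows. Draw two of the $n$ observations independently and uniformly, and let
$\Bx'$ be the table obtained by exchanging their columns. Move to $\Bx'$ with
probability
\[
 \tfrac12\min\bigl\{1,\ e^{\varphi(s(\Bx))-\varphi(s(\Bx'))}\bigr\}.
\]
This chain uses only basic moves. It is the projection of the corresponding
Metropolis chain on $\Omega$, so it is reversible with respect to
$\pi_\varphi(\Bx)\propto h(\Bx)e^{-\varphi(s(\Bx))}$. Conditioning $\pi_\varphi$
on a fiber gives exactly the distribution needed for the conditional test.

\begin{theorem}\label{th:mix}
Let $\varphi$ be convex with $|\varphi(u)-\varphi(u')|\le\Lambda\|u-u'\|$.
For all subtables $S_1,\dots,S_N$ and all margins, the penalized chain satisfies
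\[
 t_{\rm rel}\le2\,n^{24N+34}\,e^{(6N+9)\Lambda}.
\]
\end{theorem}

Since $\min\pi_\varphi\ge e^{-\Lambda n}/n!$, the mixing time is polynomial in
$n$ when $N$ is fixed and $\Lambda=O(\log n)$. The proof rests on the following
lemma, which we use again in Section \ref{sec:exact}.

\begin{lemma}\label{lem:paths}
Let $\pi$ be a probability distribution on $\Omega'\subseteq\Omega$, let $G$ be a
graph on $\Omega'$, let $k$ be a positive integer and let $D>0$. Suppose that
every ordered pair $\sigma,\rho\in\Omega'$ is joined by a path in $G$ such that,
for each vertex $\xi$ of the path, there are $A\subseteq[n]$ and
$\xi'\in\Omega'$ with
\[
 \ch(A)\le k,\quad d_H(\xi,\mu_A)\le k,\quad d_H(\xi',\mu_{A^c})\le k,\quad
 \pi(\sigma)\pi(\rho)\le D\,\pi(\xi)\pi(\xi').
\]
Here $\mu_A$ and $\mu_{A^c}$ are formed from $(\sigma,\rho)$. Then for all $f$,
\[
 \Var_\pi(f)\le2Dn^{8k}\sum_{\{\xi,\zeta\}\in G}
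 \min\{\pi(\xi),\pi(\zeta)\}\,(f(\xi)-f(\zeta))^2 .
\]
\end{lemma}

\begin{proof}
At most $2n^k$ sets $A$ have $\ch(A)\le k$, and at most $n^{2k}$ maps lie within
distance $k$ of a given map. After deleting loops, each path therefore has at
most $2n^{3k}$ vertices. By Lemma \ref{lem:mosaic}(iii), a given pair
$(\xi,\xi')$ arises from at most $2n^k\cdot n^{2k}\cdot n^{2k}$ pairs
$(\sigma,\rho)$. Summing over $\xi'$, we see that the pairs whose path contains
$\xi$ have total weight $\sum\pi(\sigma)\pi(\rho)\le2Dn^{5k}\pi(\xi)$. The pairs
whose path uses the edge $\{\xi,\zeta\}$ thus have total weight at most
$2Dn^{5k}\min\{\pi(\xi),\pi(\zeta)\}$. Now write
$\Var_\pi(f)=\frac12\sum_{\sigma,\rho}\pi(\sigma)\pi(\rho)(f(\sigma)-f(\rho))^2$
and apply the Cauchy--Schwarz inequality along each path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mix}]
Projection does not increase the relaxation time, so we work on $\Omega$ with
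$\pi(\sigma)\propto e^{-\varphi(s(\sigma))}$. Let $G$ join matchings that differ
by an exchange. On its edges
$\pi(\xi)P(\xi,\zeta)=\min\{\pi(\xi),\pi(\zeta)\}/n^2$. Use the paths from the
proof of Theorem \ref{th:connect}, with $\xi=\sigma_A$ and $\xi'=\sigma_{A^c}$.
By \eqref{eq:key}, the Lipschitz condition and convexity,
\[
 \varphi(s(\sigma_A))+\varphi(s(\sigma_{A^c}))
 \le\varphi(s(\sigma))+\varphi(s(\rho))+(6N+9)\Lambda .
\]
Hence Lemma \ref{lem:paths} applies with $k=3N+4$ and $D=e^{(6N+9)\Lambda}$.
\end{proof}

To test the model on an observed table with subtable sums $t$, we take
$\varphi(u)=\Lambda\|u-t\|$ and keep the sampled tables that lie in $\cF_t$.
The target distribution is correct for every $\Lambda$. The choice of $\Lambda$
affects the mixing time and the proportion $p(t)=\pi_\varphi(\cF_t)$ of tables
that are kept.

\begin{corollary}\label{cor:test}
Suppose that the observed table is a multinomial sample from \eqref{eq:model},
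with arbitrary $\alpha,\beta$ and with $\sum_k|\gamma_k|\le\Gamma$. Put
$\Lambda=\Gamma+\log(2\cdot3^N)$. Then $E[1/p(t)]\le2$, conditionally on any
margins. Hence, for fixed $N$ and with probability at least $1-\delta$ over the
data, the penalized chain samples the conditional distribution on $\cF_t$ to
within total variation distance $\eta$ in an expected number of steps polynomial
in $n$, $e^\Gamma$, $1/\delta$ and $\log(1/\eta)$.
\end{corollary}

\begin{proof}
Let $H(t)$ be the probability of $s=t$ under $h$. Given the margins, the observed
$t$ has law $q(t)\propto H(t)e^{\gamma\cdot t}$, and
$1/p(t)=\sum_{u\in\Z^N}e^{-\Lambda\|u\|}H(t+u)/H(t)$. At most
$(2j+1)^N\le3^{Nj}$ integer vectors have norm $j$. Therefore
\[
 E\Bigl[\frac1{p(t)}\Bigr]
 =\sum_u e^{-\Lambda\|u\|-\gamma\cdot u}\sum_{t:\,q(t)>0}q(t+u)
 \le\sum_u e^{-(\Lambda-\Gamma)\|u\|}\le\sum_{j\ge0}2^{-j}=2 .
\]
By Markov's inequality, $p(t)\ge\delta/2$ with probability at least $1-\delta$.
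Run the chain until it is within $\eta\delta/8$ of $\pi_\varphi$, and repeat
independently until the final table lies in $\cF_t$. When $p(t)\ge\delta/2$ this
takes at most $4/\delta$ runs on average, and the output is within $\eta$ of the
conditional distribution.
\end{proof}

Under the null hypothesis one could also obtain a polynomial-time sampler by
rejection from an exponentially tilted distribution, for instance with the
algorithm of \cite{JSV}, once a suitable value of $\gamma$ has been found.
The penalized chain needs only an upper bound on $\gamma$, and Theorem
\ref{th:mix} itself assumes nothing about the data.

\section{Rapid mixing on exact fibers}\label{sec:exact}

In this section we consider chains that never leave the fiber. Let $\cB$ be a
nonempty finite set of moves for the model, closed under change of sign. The
\emph{$\cB$-chain} of \cite{DS} draws $\Bz\in\cB$ uniformly and, if
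$\Bx+\Bz\ge0$, moves from $\Bx$ to $\Bx+\Bz$ with probability
$\frac12\min\{1,h(\Bx+\Bz)/h(\Bx)\}$.

\begin{definition}
A fiber $\cF_t$ is $\varepsilon$-interior if every $u\in\R^N$ with
$\|u-t\|\le\varepsilon n$ is the vector of subtable sums of a nonnegative real
table with the given margins. The subtables have $b$ block classes if the rows
and the columns can each be divided into at most $b$ classes so that every $S_k$
is a union of the resulting blocks.
\end{definition}

The first condition does not ask any cell count or margin to be large. All
margins may equal one, for example.

\begin{theorem}\label{th:exact}
For every $N$, $\varepsilon>0$ and $b$ there are constants $d$ and $c$ with the
following property. Suppose that
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item the subtables are arbitrary and $\cF_t$ is $\varepsilon$-interior, or
\item the subtables have $b$ block classes and $\cF_t$ is arbitrary.
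\end{enumerate}
If $\cB$ connects all fibers of sample size at most $d$, then it connects
$\cF_t$, and the $\cB$-chain on $\cF_t$ has relaxation time at most $4|\cB|n^c$.
\end{theorem}

The hypothesis on $\cB$ holds for every Markov basis. It also holds for the set of
all moves for the model of degree at most $d$, whose size is polynomial in $RC$.
We prove the theorem by showing that a matching with nearly correct subtable sums
can be repaired locally. Put $\tau=3N+4$.

\begin{lemma}\label{lem:repair}
In both cases there is an integer $\kappa$, depending only on $N$, $\varepsilon$
and $b$, such that every $\sigma\in\Omega$ with $\|s(\sigma)-t\|\le\tau$
satisfies $d_H(\sigma,\xi)\le\kappa$ for some $\xi\in\Omega_t$.
\end{lemma}

\begin{proof}
\emph{Case (a).} Renumber the column tokens so that $\sigma$ is the identity
permutation. The \emph{effect} of a cyclic permutation $\zeta$ is
$e(\zeta)=s(\zeta)-s(\sigma)$. Effects of disjoint cycles add. Call a cycle
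\emph{short} if its length is between $2$ and
$\ell=\max\{3,\lceil4/\varepsilon\rceil\}$. Effects of short cycles lie in
$U=\Z^N\cap[-\ell,\ell]^N$. For $u\in U$ let $m(u)$ be the largest number of
pairwise disjoint short cycles with effect $u$.

We first separate rare effects from frequent ones. Let $\nu(y)$ be the least
integer such that, for every $U'\subseteq U$, each vector of norm at most $y$ in
the monoid generated by $U'$ is a sum of at most $\nu(y)$ elements of $U'$,
repetitions allowed. It is finite because only finitely many sets and vectors are
involved. Define
\[
 M_0=0,\qquad y_j=\ell|U|M_j,\qquad M_{j+1}=M_j+1+3y_j+\ell\,\nu(\tau+3y_j).
\]
These numbers depend only on $N$ and $\varepsilon$. One of the disjoint intervals
$(M_j,M_{j+1}]$, $0\le j\le|U|$, contains no value $m(u)$. Fix this $j$, and call
$u$ \emph{frequent} if $m(u)>M_{j+1}$. For every other $u$ choose $m(u)\le M_j$
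disjoint short cycles with effect $u$, and let $X$ be the set of tokens in all the
chosen cycles. Then $|X|\le y_j$. By maximality,
\begin{equation}\label{eq:freq}
 \text{every short cycle disjoint from $X$ has a frequent effect.}
\end{equation}
We may assume $\varepsilon n/2>\tau+\ell y_j$. Otherwise $n$ is bounded and any
$\xi\in\Omega_t$ will do.

Next we show that the frequent vectors generate $\R^N$ as a cone. If not, there
is $\lambda\in\R^N$ with $\sum|\lambda_k|=1$ and $\lambda\cdot u\le0$ for all
frequent $u$. The fiber is $\varepsilon$-interior, and the polytope of real tables
with the given margins has integer vertices. So some $\rho\in\Omega$ has
$\lambda\cdot s(\rho)\ge\lambda\cdot t+\varepsilon n$. Cut each cycle of $\rho$ of
length $l>\ell$ into $\lceil l/\ell\rceil\le2l/\ell$ stretches of at most $\ell$
tokens, and close each stretch up. This changes at most
$2n/\ell\le\varepsilon n/2$ values. It gives a product $\rho'$ of disjoint short
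cycles with
\[
 \lambda\cdot(s(\rho')-s(\sigma))\ge\varepsilon n/2-\tau>\ell y_j .
\]
By \eqref{eq:freq}, only cycles meeting $X$ contribute positively to the left
side. There are at most $y_j$ of them and each contributes at most $\ell$, a
contradiction.

Let $\cL$ be the monoid generated by the frequent vectors. For frequent $u$, the
vector $-u$ is a nonnegative rational combination of frequent vectors. Thus
$-ku\in\cL$ for some integer $k\ge1$, and $-u=(k-1)u-ku\in\cL$. So $\cL$ is a group.

Now take any $\rho\in\Omega_t$ and put $Y=X\cup\rho(X)\cup\rho^{-1}(X)$. One at a
time, remove each non-fixed token $a\notin Y$ from its cycle, replacing the arrows
$a'\to a\to a''$ by $a'\to a''$ and $a\to a$. Arrows into or out of $X$ have both
ends in $Y$ and are never altered, so $a',a,a''\notin X$ at every step. The step
changes $s$ by
\[
 w_{a'a''}+w_{aa}-w_{a'a}-w_{aa''}=
 \begin{cases}
 e\bigl((a'\,a'')\bigr)-e\bigl((a'\,a\,a'')\bigr)&\text{if }a'\ne a'',\\
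 -e\bigl((a'\,a)\bigr)&\text{if }a'=a'',
 \end{cases}
\]
which lies in $\cL$ by \eqref{eq:freq}. We arrive at a permutation $\rho''$ that
fixes every token outside $Y$ and has $t-s(\rho'')\in\cL$. By \eqref{eq:lip},
$\|t-s(\rho'')\|\le\tau+3y_j$, so $t-s(\rho'')$ is a sum of at most
$\nu(\tau+3y_j)$ frequent vectors. For each summand choose a short cycle with that
effect, disjoint from $Y$ and from the cycles already chosen for other summands.
This is possible because at most $M_{j+1}$ tokens have to be avoided, while there
are more than $M_{j+1}$ disjoint candidates. The product of $\rho''$ and these
cycles lies in $\Omega_t$ and moves at most $M_{j+1}\le M_{|U|+1}$ tokens.

\emph{Case (b).} Write $\bar\Bx$ for the $b\times b$ table of block sums of $\Bx$.
The vector $s(\Bx)$ is a linear function of $\bar\Bx$. Let $Z$ be the set of
integer $b\times b$ arrays with zero margins on which this function equals
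$t-s(\sigma)$. For given $N$ and $b$ there are finitely many possibilities for
$Z$. Order $Z$ by $\Bz\sqsubseteq\Bz'$ if the positive and negative parts satisfy
$\Bz^+\le(\Bz')^+$ and $\Bz^-\le(\Bz')^-$. By Dickson's lemma each $Z$ has
finitely many minimal elements. Let $\kappa$ bound all their degrees.

Put $\Bx=\Bx(\sigma)$ and take $\By\in\cF_t$. Then $\bar\By-\bar\Bx\in Z$, so
there is a minimal $\Bz\sqsubseteq\bar\By-\bar\Bx$, and it satisfies
$\Bz^-\le\bar\Bx$. Select pairs of $\sigma$ whose block counts are $\Bz^-$. Since
$\Bz^+$ has the same margins, their tokens can be rematched to have block counts
$\Bz^+$. The result lies in $\Omega_t$ and differs from $\sigma$ on at most
$\kappa$ tokens.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Put $d=2\kappa+2$. Let $G$ be the graph on $\Omega_t$ that joins $\xi$ and $\zeta$
if $d_H(\xi,\zeta)\le d$ and $\Bx(\xi)-\Bx(\zeta)\in\cB\cup\{0\}$.

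Suppose that $\xi,\zeta\in\Omega_t$ agree outside a set $Y$ of at most $d$ tokens.
The two tables formed by the pairs with row token in $Y$ lie in a common fiber of
sample size at most $d$, so $\cB$ connects them. Every table on the way is realized
by a bijection $Y\to\xi(Y)$. Hence $\xi$ and $\zeta$ are joined by a path in $G$
whose vertices agree with $\xi$ outside $Y$.

For $\sigma,\rho\in\Omega_t$ take the walk $A_0,\dots,A_L$ from the proof of
Theorem \ref{th:connect}. Let $\xi_m$ and $\xi_m'$ be elements of $\Omega_t$
nearest in $d_H$ to $\sigma_{A_m}$ and $\sigma_{A_m^c}$. By \eqref{eq:key} and
Lemma \ref{lem:repair}, both distances are at most $\kappa$. We have
$\xi_0=\sigma$, $\xi_L=\rho$ and $d_H(\xi_m,\xi_{m+1})\le d$. Join $\xi_m$ to
$\xi_{m+1}$ as above, and to each vertex of this piece attach $A=A_m$ and
$\xi'=\xi_m'$. This proves connectivity. It also verifies the hypothesis of Lemma
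\ref{lem:paths} for the uniform distribution on $\Omega_t$, with $D=1$ and
$k=\tau+\kappa+d$.

Apply that lemma to a function of the table, and let $h_t$ be $h$ conditioned on
$\cF_t$. Each vertex of $G$ has at most $n^{2d}$ neighbors. So the edges lying
over two distinct tables $\Bx,\By$, each weighted by $1/|\Omega_t|$, have total
weight at most $n^{2d}\min\{h_t(\Bx),h_t(\By)\}$. If there is such an edge, the
$\cB$-chain has $h_t(\Bx)P(\Bx,\By)=\min\{h_t(\Bx),h_t(\By)\}/(2|\cB|)$.
Therefore $t_{\rm rel}\le4|\cB|n^{8k+2d}$.
\end{proof}

In the change point model the subtables are nested rectangles
$S_1\subset\dots\subset S_N$. They have $N+1$ block classes, and the basic moves
preserving $s$ form a Markov basis \cite[Theorem 1]{OT}. This gives the following.

\begin{corollary}\label{cor:change}
For each $N$ there is a constant $c$ such that, on every fiber of every change
point model with $N$ rectangles, the chain using the basic moves that preserve
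$s$ has relaxation time at most $2R^2C^2n^c$.
\end{corollary}

Theorem \ref{th:exact}(b) applies in the same way to the block diagonal effect
models of \cite{OT} when the number of blocks is fixed.

\section{Examples showing sharpness}\label{sec:examples}

In this section we show that the tolerance has to grow linearly in $N$, and that
Theorem \ref{th:connect} is special to two-way tables.

\begin{proposition}\label{prop:lower}
For all $N$ and $d$ there are $N$ disjoint subtables and two tables in one fiber
that cannot be joined with tolerance $N-1$ by steps of degree at most $d$.
\end{proposition}

\begin{proof}
Let $\ell>4N^2+2d$, and index rows and columns by pairs $(m,i)$ with $0\le m<N$
and $i\in\Z/\ell\Z$. Let $X_m$ consist of the cells $((m,i),(m,i))$ and $Y_m$ of
the cells $((m,i),(m,i+1))$. Put $S_m=X_m\cup Y_{m-1}$ for $1\le m<N$, and let
$S_N$ consist of the cells in none of the sets $X_m,Y_m$. The indicators $\Bx$ of
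$\bigcup X_m$ and $\By$ of $\bigcup Y_m$ are permutation matrices with subtable
sums $(\ell,\dots,\ell,0)$.

Suppose that they are joined as in the statement. For a table on the way, let
$k_m$ be its sum over $Y_m$, and let $\delta_m$ be the number of rows $(m,i)$
whose nonzero entry lies in $S_N$. Then $\sum_m\delta_m\le N-1$. For $1\le m<N$
the sum over $S_m$ is $\ell-k_m-\delta_m+k_{m-1}$, so $|k_m-k_{m-1}|\le2(N-1)$.
The number $k_0$ goes from $0$ to $\ell$ in steps of at most $d$, so some table
has $|k_0-\ell/2|\le d$. For this table $0<k_m<\ell$ for all $m$. But if
$\delta_m=0$ and row $(m,i)$ uses $Y_m$, then row $(m,i+1)$ must use $Y_m$ too,
which forces $k_m\in\{0,\ell\}$. Hence $\delta_m\ge1$ for all $N$ values of $m$,
a contradiction.
\end{proof}

The example shows that Theorem \ref{th:exact} needs a hypothesis such as (a) or
(b). It also shows that the exponential dependence on $N\Lambda$ in Theorem
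\ref{th:mix} is necessary. Indeed, take $d=2$ and $\varphi(u)=\Lambda\|u-t\|$, and
let $W$ be the set of tables reachable from $\Bx$ by basic moves within tolerance
$N-1$. As $\Lambda\to\infty$, the probabilities of $W$ and of its complement stay
bounded away from zero, while the stationary flow between them is
$O(e^{-N\Lambda})$. Taking $f$ to be the indicator of $W$ shows that
$t_{\rm rel}\,e^{-N\Lambda}$ stays bounded away from zero.

\begin{proposition}\label{prop:three}
There is $c>0$ such that the following holds for infinitely many $n$. There are a
subtable $S$ of the $n\times n\times n$ table and two tables, with all one-way
margins equal to one and sum zero over $S$, such that every sequence of tables
with these margins joining them by steps of degree at most $n/4$ contains a table
whose sum over $S$ is at least $cn$.
\end{proposition}

\begin{proof}
There is $c_0>0$ such that, for infinitely many $n$, there is a simple cubic
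bipartite graph with sides $X,Y$ of size $n$ in which every set $U$ of at most $n$
vertices has at least $c_0|U|$ outgoing edges. The bipartite Ramanujan graphs of
\cite{MSS} are examples. Split the edges into three perfect matchings and use
them as the sets of levels of the three factors. Each vertex determines a cell,
namely the triple of its edges. Let $S$ consist of all other cells. The two
tables are the indicators of $X$ and of $Y$.

Consider a table with all margins one and sum $k$ over $S$. Its nonzero cells
outside $S$ form an independent set $X'\cup Y'$ with $X'\subseteq X$ and
$Y'\subseteq Y$. Exactly $3k$ edges have no end in this set, and these are
precisely the edges leaving $U=(X\setminus X')\cup Y'$. Along the sequence $|U|$
goes from $0$ to $2n$ in steps of at most $n/2$. Some table therefore has
$n/2\le|U|\le n$, and then $3k\ge c_0n/2$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

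We have shown that a tolerance of order $N$ makes the basic moves sufficient for
every model with $N$ subtable effects, and that the same paths yield polynomial
mixing bounds. The proofs of Theorems \ref{th:connect}--\ref{th:mix} use only the
inequality $\|w(i,j)-w(i,j')\|\le1$, and they work for any norm. Apart from the
rounding of the tolerance to $3N+4$, these theorems therefore hold for arbitrary
real cell covariates after scaling, such as those of linear-by-linear association
models.

We do not classify the subtables for which tolerance zero suffices, which is the
literal form of the question in \cite{OT}. The exponents in our mixing bounds are
far too large to guide the length of a simulation, and we do not know whether the
power of $n$ in Theorem \ref{th:mix} can be made independent of $N$. The best
universal tolerance lies between $N$ and $3N+4$, and its exact value is open.
We also do not know whether Theorem \ref{th:connect} has an analogue for
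zero-one tables.

\end{document}
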